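# A Sharp Threshold for Aggregating Uncertain Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that voters know their utilities for $m$ alternatives only as probability distributions, and answer questions such as "how likely is it that $x$ is your favorite among these $k$ alternatives?" We determine how well social welfare can be approximated from the answers. Let $\kappa$ bound the ratio of the second moment of each utility to its squared mean, and let $K=\lfloor (k+1)^2/4\rfloor$. If $\kappa\ge K$, no rule has a better worst-case ratio than a uniformly random choice. If $\kappa<K$, the best ratio is $\Theta(\min\{m,\sqrt{m/(1/\kappa-1/K)}\})$, with absolute constants. We also give tight bounds for bounded utilities, and determine the effect of imprecise or sampled answers.

## 1 Introduction

People often vote on alternatives whose value they will discover only later. A resident who evaluates proposals for her city, for example, may be sure that a new bus line would help her a little, and think that a flood barrier has a small chance of helping her a lot.

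Procaccia and Shah (2016) model an uncertain voter as a distribution over rankings. They show that to minimize the expected sum of Kendall tau distances, it suffices to learn the probability with which each voter prefers one alternative to another. They then propose modeling the voter as a distribution over *utilities*, and leave open whether restricted elicitation can give approximately optimal outcomes in that model.

The flood barrier shows the difficulty. Most of its expected value comes from an unlikely event, and comparisons among a few alternatives may carry no trace of that event. Larger comparisons reveal more, but are harder to answer. Our goal is to *determine how large the comparisons must be, as a function of the voters' uncertainty, and how much welfare they can guarantee.*

**Our approach.** A rule may show a voter a *menu* of at most $k$ alternatives, and ask for the probability of any event concerning their relative order. These probabilities can also be estimated by observing repeated comparisons, and the voter never has to state or average a numerical utility. We make no parametric assumption, and allow any correlation between alternatives.

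We evaluate a rule by its *distortion*, the worst-case ratio of the optimal welfare to the welfare it achieves (Procaccia and Rosenschein 2006). A uniformly random choice has distortion $m$. When voters are certain and report complete rankings, the best distortion is $\Theta(\sqrt m)$ (Boutilier et al. 2015; Ebadian et al. 2024). Thus $\sqrt m$ is the best that ordinal questions can hope for.

**Our Results.** Our main result (Theorem 1) gives the optimal distortion, up to an absolute constant, for every number of alternatives, menu size, and bound on the relative variance. Suppose that the standard deviation of each utility is at most $\rho$ times its mean. For fixed $k$ and $\rho$, the optimal distortion is

$$\Theta(\sqrt m)\ \text{ if }\ 1+\rho^2<\lfloor (k+1)^2/4\rfloor,\qquad\text{and exactly } m \text{ otherwise.}$$

So pairs suffice precisely when $\rho<1$, and triples precisely when $\rho<\sqrt3$. Menus of size $O(1+\rho)$ are as good, up to a constant, as each voter's entire distribution over rankings.

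For utilities in $[0,1]$ with no variance assumption, the optimal distortion is $\Theta(m/k^2+\sqrt m)$, and we find its leading constant for $k=o(m^{1/4})$ (Theorem 2). Finally, with answers of polynomial precision, or polynomially many sampled answers, the role of $k^2$ is taken by $k\cdot\min\{k,\log m\}$. This is achieved in polynomial time (Theorem 3).

**Additional related work.** Ebadian et al. (2024) obtain distortion $O(\sqrt m)$ from the stable lotteries of Cheng et al. (2020). With menus of size $k$ and bounded utilities, their argument gives $O(m/k+\sqrt m)$. It thus needs $k\approx\sqrt m$ to reach the optimum, whereas Theorem 2 needs $k\approx m^{1/4}$. Halpern, Hossain, and Tucker-Foltz (2024) study which voting rules can be computed from $k$-wise population statistics. Charikar et al. (2025b) call such rules *$k$-tournament rules* and study their metric distortion.

The work closest to ours in technique is that of Cai et al. (2026), also on metric distortion. They study stable lotteries with an activation function, an idea that appears in Charikar et al. (2025a). They observe that a polynomial activation of degree less than $k$ gives a $k$-tournament rule, and prove lower bounds by hiding the optimal candidate. We use both ideas. Our contribution is the optimal utilitarian bounds for every $k$, and in particular the threshold for individually uncertain voters, which needs a two-level rule.

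The quadratic gain from polynomials goes back to Linial and Nisan (1990). Chierichetti et al. (2024) show that menus of size $\Theta(\sqrt m)$ are necessary and sufficient to approximate all choice probabilities of a random utility model; our menus are much smaller. Gölz, Haghtalab, and Yang (2025) and Alipour and Goyal (2026) study distortion when utilities are fixed and responses follow a parametric noise model.

## 2 Model

Let $A$ be a set of $m\ge2$ alternatives, and let $\Delta(A)$ be the set of *lotteries* over $A$. Functions on $A$ extend linearly to lotteries. Write $x_+=\max\{x,0\}$.

There are $n$ voters. Voter $i$ has a random utility function $u_i:A\to\mathbb R_{\ge0}$ and a random ranking $\sigma_i$, such that $a\succ_{\sigma_i}b$ implies $u_i(a)\ge u_i(b)$. Her expected utilities $\mu_i(a)=\mathbb E[u_i(a)]$ are normalized so that $\sum_a\mu_i(a)=1$. The *social welfare* of $a$ is $\mathrm{sw}(a)=\frac1n\sum_i\mu_i(a)$. We consider two classes of instances:

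- For $\kappa\ge1$, the class $\mathcal V_\kappa$ requires $\mathbb E[u_i(a)^2]\le\kappa\,\mu_i(a)^2$ for all $i$ and $a$. In the notation of the introduction, $\kappa=1+\rho^2$.
- The class $\mathcal B$ requires $u_i(a)\le1$ for all $i$ and $a$. It includes utilities that sum to 1 in every realization.

A *$k$-query* specifies a voter $i$, a menu $S\subseteq A$ with $|S|\le k$, and a set of orders of $S$. Its answer is the probability that $\sigma_i$ induces one of these orders. Our rules only ask for the *choice probability* $c_i(a,S)$ that $a$ is first in $S$. Our lower bounds allow all $k$-queries.

A *rule* makes $k$-queries, possibly adaptively, and selects an alternative, possibly at random. Its distortion on a class $\mathcal C$ is the supremum, over instances in $\mathcal C$, of $\max_a\mathrm{sw}(a)$ divided by the expected welfare of the selected alternative. Let $\mathrm{dist}_k(\mathcal C)$ be the infimum over rules. The uniform lottery has welfare $1/m$, so $\mathrm{dist}_k(\mathcal C)\le m$.

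For $k\ge2$, let $K_k=\lfloor(k+1)^2/4\rfloor$. The sequence begins $2,4,6,9,12$, and satisfies $k^2/4\le K_k\le k^2$ and $K_{k+1}\le2K_k$. We write $K$ for $K_k$.

## 3 Elicitation and Polynomials

We first describe what small menus reveal. The *position* of an alternative $a$ relative to a lottery $q$ is

$$X_i(a,q)=q(\{b:b\succ_{\sigma_i}a\})+V\cdot q(a),$$

where $V$ is independent and uniform on $[0,1]$. For a polynomial $Q$, define the vector $g_i(q)\in\mathbb R^A$ by $g_i(q)_a=\mathbb E[Q(X_i(a,q))]$.

**Lemma 1.** *For all $i$, $a$, and $q$:*

1. *$u_i(q)\ge X_i(a,q)\cdot u_i(a)$.*
2. *$\langle g_i(q),q\rangle=\int_0^1Q$.*
3. *If $Q$ has degree less than $k$, then $g_i(q)$ can be computed from choice probabilities on menus of size at most $k$.*

*Proof.* Part 1 holds because the alternatives ranked weakly above $a$ have mass at least $X_i(a,q)$ and utility at least $u_i(a)$.

For part 2, fix $\sigma_i$. The variables $X_i(a,q)$ are uniform on intervals of lengths $q(a)$ that tile $[0,1]$. Hence $X_i(a,q)$ is uniform when $a$ is drawn from $q$.

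For part 3, draw $b_1,\dots,b_j$ independently from $q$, and let $J$ count the draws equal to $a$. We have $1-X_i(a,q)=q(\{b:a\succ_{\sigma_i}b\})+(1-V)q(a)$. Expanding the $j$th power and using $\mathbb E[(1-V)^\ell]=1/(\ell+1)$ gives

$$\mathbb E\big[(1-X_i(a,q))^j\big]=\mathbb E\left[\frac{c_i(a,\{a,b_1,\dots,b_j\})}{1+J}\right].\tag{1}$$

The polynomials $(1-x)^j$ with $j<k$ span those of degree less than $k$. ■

By part 1, an alternative can be much better than $q$ only when its position is near zero. We want a polynomial that detects this event and has a small integral. Call $Q$ an *$(L,I)$-test* if

$$Q(x)\ge(1-Lx)_+^2\ \text{ on }[0,1],\qquad\text{and}\qquad\int_0^1Q\le I.$$

We use the Gauss–Radau and Gauss–Lobatto quadrature formulas (Abramowitz and Stegun 1964, 25.4.31–32), in the following form. For each $k\ge2$ there is a finitely supported probability distribution $\nu_k$ on $[0,1]$ such that

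$$\int f\,d\nu_k=\int_0^1f\quad\text{for every polynomial $f$ of degree less than $k$.}\tag{2}$$

It has mass exactly $1/K$ at $0$. Its other atoms are $\lfloor(k-1)/2\rfloor$ points $z_j\in(0,1)$ and, when $k$ is even, the point $1$. Let $W(x)=1$ for odd $k$, and $W(x)=1-x$ for even $k$.

**Lemma 2.** *The polynomial $Q_k(x)=W(x)\prod_j(1-x/z_j)^2$ has degree $k-1$ and is a $(K/2,1/K)$-test.*

*Proof.* We have $Q_k(0)=1$, and $Q_k$ vanishes at all other atoms of $\nu_k$. By (2), its integral is $1/K$.

Let $f=(1-x)Q_k$. Every nonzero atom is a double root of $f$, and $f'$ has degree $k-1$. Hence

$$-1=f(1)-f(0)=\int f'\,d\nu_k=f'(0)/K.$$

Since $-f'(0)$ is the sum of the reciprocals of the roots of $f$, with multiplicity, the nonzero atoms $z$ satisfy $\sum_z1/z\le K/2$. For $x\le2/K$, each $x/z$ is therefore at most 1, and

$$Q_k(x)\ge\prod_z(1-x/z)^2\ge(1-Kx/2)^2.$$

For larger $x$ we only need $Q_k(x)\ge0$. ■

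Part 2 of Lemma 1 controls $g_i(q)$ on average over $q$. The next lemma turns such an average bound into a uniform one. Its first part is the standard analysis of online gradient ascent (Zinkevich 2003).

**Lemma 3.** *Let $\mathcal P\subseteq\Delta(A)$ be nonempty, compact, and convex, and let $\epsilon>0$. Suppose that for any $q\in\mathcal P$ we can obtain a vector $g\in[-B,B]^A$ with $\langle g,q\rangle\le\beta$, where $\beta\ge0$.*

1. *We can find $T=\lceil2mB^2/\epsilon^2\rceil$ lotteries $q_1,\dots,q_T\in\mathcal P$ whose vectors have an average $\bar g$ with $\langle\bar g,p\rangle\le\beta+\epsilon$ for all $p\in\mathcal P$.*
2. *Suppose also that $\mathcal P=\Delta(A)$, and that for some $\alpha>0$ the vectors always satisfy $\mathrm{sw}(a)\le\alpha\,\mathrm{sw}(q)+g_a$ for all $a$. Then we can achieve distortion $\alpha+m(\beta+\epsilon)$.*

*Proof.* Let $\lambda=\epsilon/(mB^2)$, and start at any $q_1\in\mathcal P$. Given the vector $g_t$ of $q_t$, let $q_{t+1}$ be the Euclidean projection of $q_t+\lambda g_t$ onto $\mathcal P$. For $p\in\mathcal P$,

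$$\|q_{t+1}-p\|^2\le\|q_t-p\|^2+2\lambda\langle g_t,q_t-p\rangle+\lambda^2mB^2.$$

Summing over $t$ and using $\|q_1-p\|^2\le2$ gives $\langle\bar g,p\rangle\le\beta+1/(\lambda T)+\lambda mB^2/2\le\beta+\epsilon$.

For part 2, the average lottery $\bar q$ satisfies $\mathrm{sw}(a)\le\alpha\,\mathrm{sw}(\bar q)+\beta+\epsilon$ for all $a$. Mix $\bar q$ and the uniform lottery in the proportion $\alpha:m(\beta+\epsilon)$. ■

## 4 The Threshold

We can now state our main result.

**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds for all $m,k\ge2$ and $\kappa\ge1$. Let $\gamma=1/\kappa-1/K$.*

1. *If $\gamma\le0$, then $\mathrm{dist}_k(\mathcal V_\kappa)=m$. This holds even for a single voter whose utilities for different alternatives are independent.*
2. *If $\gamma>0$, then*
$$c\cdot\min\{m,\sqrt{m/\gamma}\}\ \le\ \mathrm{dist}_k(\mathcal V_\kappa)\ \le\ \min\{m,4\sqrt{m/\gamma}\}.$$

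Let us note two consequences. Menus of size $m$ reveal each voter's entire distribution over rankings, and even then the distortion is $\Omega(\min\{m,\sqrt{\kappa m}\})$. Any $k\ge\sqrt{8\kappa}$ gives $\gamma\ge1/(2\kappa)$, and so matches this bound. Also, nonnegative log-concave random variables satisfy our moment condition with $\kappa=2$ (Karlin, Proschan, and Barlow 1961). Triples therefore give distortion at most $8\sqrt m$ for all utilities with log-concave marginals.

The next three subsections prove the theorem.

### 4.1 An Optimal Rule

The rule has two levels. Given a tentative lottery $p$, the inner level finds, for each voter, a small set of alternatives outside of which nothing is much better for her than $p$. The outer level adjusts $p$ until no alternative belongs to the sets of many voters.

**Lemma 4.** *Suppose there is an $(L,I)$-test of degree less than $k$, and $\kappa I<1$. Let $R=L/(1-\sqrt{\kappa I})$. Then $\mathrm{dist}_k(\mathcal V_\kappa)\le2\sqrt{Rm}$.*

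*Proof.* If $R>m$, the uniform lottery suffices. Otherwise let $s=\sqrt{m/R}\ge1$. Fix $\epsilon>0$ with $\kappa(I+\epsilon)<1$, and let $R_\epsilon=L/(1-\sqrt{\kappa(I+\epsilon)})$.

Write $X=X_i(a,q)$. We use $1\le LX+(1-LX)_+$, Lemma 1, and the Cauchy–Schwarz inequality to get

$$\mu_i(a)\le L\mu_i(q)+\mathbb E[u_i(a)(1-LX)_+]\le L\mu_i(q)+\mu_i(a)\sqrt{\kappa\,g_i(q)_a}.\tag{3}$$

*Inner level.* Fix a lottery $p$ and a voter $i$. Apply part 1 of Lemma 3 to the vectors $g_i(q)$ on

$$\mathcal P=\{q\in\Delta(A):q(b)\le s\,p(b)\text{ for all }b\}.$$

Let $\bar q$ and $\bar g$ be the averages of the resulting lotteries and vectors, and define

$$E_i(p)=\{a:\bar g_a>I+\epsilon\}.$$

We claim that $p(E_i(p))<1/s$. Otherwise, $p$ conditioned on $E_i(p)$ would belong to $\mathcal P$, and its inner product with $\bar g$ would exceed $I+\epsilon$.

For $a\notin E_i(p)$, average (3) over the iterates. Concavity of the square root gives $\mu_i(a)\le L\mu_i(\bar q)+\mu_i(a)\sqrt{\kappa(I+\epsilon)}$. Hence

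$$\mu_i(a)\le R_\epsilon\,\mu_i(\bar q)\le R_\epsilon s\,\mu_i(p).$$

For $a\in E_i(p)$, we simply use $\mu_i(a)\le1$.

*Outer level.* Let $e(p)_a$ be the fraction of voters $i$ with $a\in E_i(p)$. The rule can compute $e(p)$, and we have shown that

$$\mathrm{sw}(a)\le R_\epsilon s\,\mathrm{sw}(p)+e(p)_a,\qquad\langle e(p),p\rangle\le1/s.$$

Part 2 of Lemma 3 gives distortion $R_\epsilon s+m/s+m\epsilon$. This tends to $2\sqrt{Rm}$ as $\epsilon\to0$. ■

*Proof of the upper bound in Theorem 1.* It suffices to find a test with $R\le4/\gamma$. If $\kappa<K<2\kappa$, use $Q_k$. Since $1-\kappa/K=\kappa\gamma$,

$$R=\frac K2\cdot\frac{1+\sqrt{\kappa/K}}{1-\kappa/K}\le\frac K{\kappa\gamma}\le\frac2\gamma.$$

If $K\ge2\kappa$, use $Q_j$ for the least $j\ge2$ with $K_j\ge2\kappa$. Then $K_j=t\kappa$ with $t\in[2,4]$, and

$$R=\frac{t\kappa}{2(1-t^{-1/2})}\le4\kappa\le\frac4\gamma.$$

The first inequality is equivalent to $t+8t^{-1/2}\le8$, which holds at $t=2$ and $t=4$, and in between by convexity. ■

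### 4.2 Hiding an Alternative

The distribution $\nu_k$ also supplies the lower bound. For $a\in A$ and a distribution $\nu$ on $[0,1]$, draw independent scores $Z_b$, where $Z_a\sim\nu$ and the others are uniform on $[0,1]$. Let $\sigma^{a,\nu}$ rank the alternatives by increasing score.

Consider an order of a menu that places $j$ alternatives above $a$ and $\ell$ below it. Given $Z_a=z$, its probability is $z^j(1-z)^\ell/(j!\,\ell!)$. By (2), *the ranking $\sigma^{a,\nu_k}$ orders every menu of size at most $k$ uniformly at random.* Yet $a$ is first overall with probability at least $1/K$.

**Lemma 5.** *Let $\nu$ have mass $w\in(0,1/2]$ at $0$, and let $\beta\in\{1,2\}$. Suppose that a rule, facing one voter with ranking $\sigma^{a,\nu}$, selects $a$ with probability at most $\beta/m$. Then its distortion is at least $m/\beta$ on $\mathcal V_\kappa$ for every $\kappa\ge1/w$, and at least $mw/\beta$ on $\mathcal B$.*

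*Proof.* For the first claim, take a small $\xi>0$ and let

$$u(b)=\xi(2-Z_b)+H\cdot\mathbb I[Z_b=0],$$

where $H>0$ makes the means sum to 1. These utilities are independent and induce $\sigma^{a,\nu}$.

The first summand lies in $[\xi,2\xi]$, so its second moment is at most $2\le1/w$ times its squared mean. The second summand vanishes almost surely for $b\ne a$. For $b=a$, its second moment is exactly $1/w$ times its squared mean. By Minkowski's inequality, the instance is in $\mathcal V_{1/w}$. As $\xi\to0$, the welfare of $a$ tends to 1 and all other welfares tend to 0, while the answers to queries do not change.

For the second claim, give utility 1 to the top alternative and 0 to the rest. We may assume $w\ge1/m$. Then $a$ has welfare $w'\ge w$, and every other alternative has welfare $(1-w')/(m-1)\le w'$. The rule obtains at most

$$\frac\beta m\,w'+\Big(1-\frac\beta m\Big)\frac{1-w'}{m-1}\le\frac\beta m.\qquad■$$

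*Proof of part 1 of Theorem 1.* Run a rule on one voter with a uniformly random ranking. Some alternative $a$ is selected with probability at most $1/m$. The rule receives the same answers from $\sigma^{a,\nu_k}$, so Lemma 5 applies with $w=1/K$ and $\beta=1$. ■

### 4.3 Approaching the Threshold

When $\kappa<K$, we hide a valuable alternative in a block of about $1/\gamma$ alternatives. This requires showing that, in a block of size $h$, the hidden alternative can be first with probability $1/K+\Omega(1/h)$. We use linear programming duality and compare the integer roots of the dual polynomial with real ones, as Peled, Yadin, and Yehudayoff (2011) do for $k$-wise independent bits.

**Lemma 6.** *There is an absolute constant $C_0\ge2$ with the following property. If $k\ge3$ and $h\ge C_0K$, then some random ranking of $h$ alternatives orders every menu of size at most $k$ uniformly, and places a given alternative $a$ first with probability at least $1/K+1/(8h)$.*

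*Proof.* Order the other alternatives uniformly at random, and insert $a$ below exactly $r$ of them with probability $\pi_r$, for $r=0,\dots,h-1$. Given $r$, the probability of an order of a menu of size at most $k$ is a polynomial in $r$ of degree less than $k$, by the hypergeometric formula. It therefore suffices that $\pi$ have the same first $k-1$ moments as the uniform distribution.

Let $\delta=1/(h-1)$ and $x_r=r\delta$. By duality, the largest feasible $\pi_0$ is the minimum of $\frac1h\sum_rP(x_r)$ over polynomials $P$ of degree less than $k$ with $P(0)\ge1$ and $P(x_r)\ge0$ for $r\ge1$.

Since $h\ge k$, the minimum is attained at a vertex, where at least $k$ constraints are tight. As $P\ne0$, this means that $P(0)=1$ and that $P$ has $k-1$ simple roots, all of them grid points. The polynomial becomes negative after its first, third, and subsequent odd-numbered roots. Each such root is therefore either equal to 1 or followed by a root at the next grid point. Thus

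$$P(x)=W(x)\,F(x+\delta/2)\,F(x-\delta/2)$$

for a real polynomial $F$ of degree $\lfloor(k-1)/2\rfloor$.

We next use the Markov inequality of Hille, Szegő, and Tamarkin (1937): on an interval of length $t$, polynomials of degree less than $k$ satisfy $\|f'\|_p\le O(k^2/t)\|f\|_p$ for $p=1,2$, with an absolute constant. Let $\|f\|_W^2=\int_0^1Wf^2$. There is then an $M=O(K)$ such that on $[0,1]$,

$$\|f'\|_1\le M\|f\|_1,\qquad\|f'\|_W\le M\|f\|_W.$$

To get the second inequality for $W=1-x$, integrate the squared inequality on $[0,t]$ over $t\in[1/2,1]$. This produces the weight $\min\{1/2,1-x\}$, which is within a factor of 2 of $W$.

Let $\tau=M\delta=O(K/h)$, and take $C_0$ large enough that $\tau\le1/2$. Split the Taylor expansion into terms of even and odd order, writing $F(x\pm\delta/2)=G(x)\pm H(x)$. Then

$$\|H\|_W\le\sinh(\tau/2)\|F\|_W,\qquad\|G\|_W\ge(2-\cosh(\tau/2))\|F\|_W,$$

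so $\|H\|_W\le\tau\|G\|_W$. Since $P=WG^2-WH^2$, we get

$$\int_0^1P\ge(1-\tau^2)\|G\|_W^2,\qquad\|P\|_1\le2\|G\|_W^2.$$

Applying (2) to the nonnegative polynomial $WG^2$ also gives $\|G\|_W^2\ge G(0)^2/K\ge P(0)/K=1/K$.

Let $\Sigma=\delta\big(\sum_rP(x_r)-\frac{P(0)+P(1)}2\big)$ be the trapezoidal sum. It differs from $\int_0^1P$ by at most $\frac{\delta^2}8\|P''\|_1\le\frac{\tau^2}8\|P\|_1$. Hence $\Sigma\ge(1-2\tau^2)/K$, and

$$\frac1h\sum_rP(x_r)\ \ge\ \Big(1-\frac1h\Big)\Sigma+\frac1{2h}\ \ge\ \frac1K+\frac1{2h}-\frac1{Kh}-\frac{2\tau^2}K.$$

Here $1/(Kh)\le1/(4h)$ because $K\ge4$. Finally, $2\tau^2/K=O(K/h^2)$, which is at most $1/(8h)$ for large enough $C_0$. ■

*Proof of the lower bound in part 2 of Theorem 1.* A *gadget of size $h$* is a voter over $h$ alternatives who satisfies the conditions of $\mathcal V_\kappa$ and orders every menu of size at most $k$ uniformly. We further require $\mu(a)\ge1/2$ for one distinguished alternative $a$, and $\mu(b)\le1/h$ for the others.

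We first show that a gadget of size $h\le m$ forces distortion at least $\sqrt{hm}/10$. Take $s=\lfloor\sqrt{m/h}\rfloor$ voters and $s$ disjoint blocks of $h$ alternatives. Voter $j$ ranks block $j$ first, in uniformly random order, followed by the other alternatives in a fixed order. Let $p$ be the distribution of the rule's output. Choose a block $j$ of mass at most $1/s$, and an alternative $a$ in it with $p(a)\le1/(sh)$.

Replace voter $j$'s preferences on her block by the gadget for $a$, and give her utility 0 elsewhere. Give the other voters utility $1/m$ for everything. No answer changes. Summed over voters, the expected utility of $a$ is at least $1/2$, while that of $p$ is at most

$$\frac1{sh}+\frac1s\cdot\frac1h+\frac sm\le\frac5{\sqrt{hm}},$$

where we used $s\ge\frac12\sqrt{m/h}$. This proves the claim.

It remains to build a gadget of size $\Omega(t)$, where $t=\min\{m,1/\gamma\}$.

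If $t\le32C_0\kappa$, take $h=\min\{m,\lfloor\kappa\rfloor\}$ and a uniformly random ranking. Let $u(a)=h\cdot\mathbb I[a\text{ is first}]$, and let all other utilities be 0. Then $\mu(a)=1$ and $\mathbb E[u(a)^2]=h\le\kappa$.

Otherwise $\kappa\gamma<1/2$, so $K<2\kappa$. Take $h=\lfloor t/8\rfloor$. Then $h\ge t/16\ge C_0K$ and $1/(8h)\ge\gamma$. There are two cases.

1. $k\ge3$: Lemma 6 places $a$ first with probability $w\ge1/K+\gamma=1/\kappa$. Let $u(a)=\mathbb I[a\text{ is first}]/w$, and let all other utilities be 0. Then $\mu(a)=1$ and $\mathbb E[u(a)^2]=1/w\le\kappa$.
2. $k=2$: Place $a$ first or last with equal probability, and order the rest uniformly. Give each alternative utility $1/(2h)$, and add 1 to the utility of $a$ when it is first. Then
$$\frac{\mathbb E[u(a)^2]}{\mu(a)^2}=1+\frac1{(1+1/h)^2}\le2-\frac1h\le\kappa,$$
because $h\ge2$ and $2-\kappa=2\kappa\gamma\le4\gamma\le1/h$. ■

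## 5 Bounded Utilities and Imprecise Answers

### 5.1 Bounded Utilities

Suppose now that utilities are bounded, but may have any relative variance. An unlikely event can then carry only a limited amount of welfare, and the threshold is replaced by a gradual tradeoff.

**Theorem 2.** *For all $m,k\ge2$,*

$$\max\Big\{\frac mK,\frac{\sqrt m}{10}\Big\}\ \le\ \mathrm{dist}_k(\mathcal B)\ \le\ \min_{2\le j\le k}\Big(\frac m{K_j}+K_j\Big).$$

*In particular, $\mathrm{dist}_k(\mathcal B)=\Theta(m/k^2+\sqrt m)$, and it equals $(1+o(1))\,m/K$ when $k=o(m^{1/4})$.*

*Proof.* An $(L,I)$-test satisfies $Q(x)\ge(1-2Lx)_+$. Since $u_i(a)\le1$, Lemma 1 gives

$$u_i(a)\le2L\,u_i(q)+Q(X_i(a,q)).$$

Take expectations, average over voters, and apply part 2 of Lemma 3 to $\frac1n\sum_ig_i(q)$. This gives distortion

$$2L+m(I+\epsilon).\tag{4}$$

The upper bound follows by using $Q_j$ and letting $\epsilon\to0$. If $K\ge\sqrt m$, some $K_j$ lies in $[\sqrt m,2\sqrt m]$, and the bound is at most $3\sqrt m$.

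The lower bound $m/K$ follows from Lemma 5 with $\nu_k$, as in part 1 of Theorem 1. The lower bound $\sqrt m/10$ is the block construction of Section 4.3 with $h=1$ and $u(a)=1$. ■

Theorem 2 also determines the utilitarian distortion of randomized $k$-tournament rules in the classical model, with certain voters and unit-sum utilities. Indeed, the rule uses only averages over voters. For the lower bound, the distributions that order all $k$-menus uniformly form a rational polytope, so the probability that $a$ is first is maximized at a rational point. That distribution can be realized by a finite population of certain voters.

### 5.2 Computation and Imprecise Answers

So far, answers were exact and their number was unlimited. We consider two weaker kinds of answers. An *answer with error $\eta$* is an adversarially chosen number within $\eta$ of the true probability. A *sampled answer* is the order of the menu in a fresh draw of the voter's ranking.

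The obstacle is that $Q_k$ has exponentially large coefficients. We reduce them by composing a polynomial of lower degree with a power, a device familiar from tradeoffs between degree and weight (see, e.g., Bogdanov and Williamson 2017).

**Theorem 3.** *There is an absolute constant $C$ such that for all integers $2\le d<k\le m$:*

1. *Given either sampled answers or answers with error $2^{-Cd}/m$, one can achieve distortion $O(\sqrt{\kappa m})$ on $\mathcal V_\kappa$ for $\kappa\le kd/48$, and $O(m/(kd)+\sqrt m)$ on $\mathcal B$. The rules use $\mathrm{poly}(n,m)\cdot2^{O(d)}$ queries and arithmetic operations.*
2. *A rule that receives answers with error $2^{-d}$, or at most $2^d/m$ sampled answers, has distortion at least $m/2$ on $\mathcal V_\kappa$ for $\kappa\ge6kd$, and at least $m/(12kd)$ on $\mathcal B$.*

*Proof.* For part 1, take integers $2\le j\le d$ and $r\ge1$ with $rj<k$. Define

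$$Q(x)=y\,Q_j(1-y),\qquad\text{where }y=(1-x)^r.$$

This polynomial has degree $rj$. Since $z=1-y\le rx$ and $K_j\ge2$,

$$Q(x)\ge(1-z)^2(1-K_jz/2)_+^2\ge(1-K_jz)_+^2\ge(1-rK_jx)_+^2.$$

Moreover,

$$\int_0^1Q=\frac1r\int_0^1y^{1/r}Q_j(1-y)\,dy\le\frac1{rK_j}.$$

Thus $Q$ is an $(L,1/L)$-test for $L=rK_j$. The available values of $L$ include $K_2,\dots,K_d,2K_d,\dots,\lfloor\frac{k-1}d\rfloor K_d$. The first is 2, the last is at least $kd/12$, and consecutive ratios are at most 2. So for any $\Lambda\in[1,kd/12]$, we can choose $L\in[\Lambda,2\Lambda]$.

To bound the coefficients, expand $Q_j(1-y)$ in shifted Legendre polynomials. The one of degree $\ell$ is bounded by 1 in absolute value on $[0,1]$, has squared norm $1/(2\ell+1)$, and has coefficients $\pm\binom\ell t\binom{\ell+t}t$, whose absolute values sum to at most $8^\ell$. Since $\int_0^1|Q_j|\le1$, its coefficient in the expansion has absolute value at most $2\ell+1$. Hence $Q$ is a combination of at most $d$ powers of $1-x$, with total absolute weight $2^{O(d)}$.

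Let $\epsilon=1/(12m)$. By (1) and Hoeffding's inequality, $\mathrm{poly}(m)\cdot2^{O(d)}\log(1/\zeta)$ random menus suffice to estimate all coordinates of $g_i(q)$ within $\epsilon$, with failure probability $\zeta$. Sampled answers give unbiased estimates in (1). Answers with error $2^{-Cd}/m$ add an error of at most $\epsilon/2$ when $C$ is large enough.

Run the earlier rules on these estimates. Each use of Lemma 3 takes $\mathrm{poly}(m)\cdot2^{O(d)}$ iterations, and its projections take polynomial time. Choose $\zeta$ so that all estimates are accurate with probability at least $1/2$. Failures then cost at most a factor of 2 in distortion.

- For $\mathcal V_\kappa$, we may assume $\kappa\le m$, and we take $\Lambda=4\kappa$. Define $E_i(p)$ by comparing the estimated average with $1/L+2\epsilon$. Its mass is still less than $1/s$, and outside it the true average is at most $1/L+3\epsilon$. As $\kappa(1/L+3\epsilon)\le1/2$, the proof of Lemma 4 applies with $R=O(\kappa)$.
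- For $\mathcal B$, we may assume $kd\ge12$, and we take $\Lambda=\min\{\sqrt m,kd/12\}$. Adding $\epsilon$ to each estimate preserves the welfare inequality in Lemma 3, and changes (4) by only $O(m\epsilon)=O(1)$.

In both of the excluded cases the uniform lottery suffices.

For part 2, let $\theta=d/(6k)$. Define $\nu$ as follows. With probability $\theta$, draw $Y\sim\nu_d$ and return $\theta Y$. Otherwise return a uniform point of $(\theta,1]$. The mass at zero is $\theta/K_d\ge1/(6kd)$.

Consider a menu of size at most $k$ containing $a$, and condition on which of its members have scores at most $\theta$ in $\sigma^{a,\nu}$. This set has the same distribution as under uniform scores. If it has at most $d$ members, the conditional order of the menu also has the same distribution, by the property of $\nu_d$ from Section 4.2. Thus the total variation distance of the order from uniform is at most

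$$\binom{k-1}d\theta^d\le(ek\theta/d)^d\le2^{-d}.$$

Choose an $a$ that the rule selects with probability at most $1/m$ when it receives the exact or sampled answers of a uniformly random ranking. With error $2^{-d}$, the same exact answers are valid for $\sigma^{a,\nu}$. With at most $2^d/m$ sampled answers, the two runs can be coupled query by query so that they differ with probability at most $1/m$. In either case, Lemma 5 applies with $\beta=2$. ■

Now take $d=\Theta(\log m)$, or, when $k$ is smaller, take $d=k-1$ and use the lower bounds for exact answers. With polynomial precision, or polynomially many samples, the threshold for $\kappa$ becomes $\Theta(k\min\{k,\log m\})$. The optimal distortion on $\mathcal B$ becomes

$$\Theta\Big(\sqrt m+\frac m{k\min\{k,\log m\}}\Big).$$

## 6 Discussion

Our rules can also output a social ranking. Fix nonnegative position weights that sum to 1, and let the welfare of a ranking be the weighted sum of the welfares of its alternatives. Each ranking then corresponds to a lottery, and the convex hull $\mathcal P$ of these lotteries contains the uniform one. The proof of part 2 of Lemma 3 works on this $\mathcal P$, with the best ranking as the benchmark. Hence the upper bounds of Theorems 1 and 2 hold unchanged.

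Two questions remain. The threshold in Theorem 1 is the same for independent utilities, but the gadgets of Section 4.3 use correlation between the ranking and the utilities. A better dependence on $\kappa$ below the threshold may be possible when the ranking is induced by independent utilities without ties. Also, Theorem 3 does not give a lower bound for rules that receive polynomially many *exact* answers. We expect the same tradeoff to hold for them, but have not proved it.
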